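# How Complex Must an Activation Function Be to Beat the Optimal One?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Bento found the simplest Activation Functions (AFs) that minimize the high-dimensional limit of a combination of test error and sensitivity in the Random Features Regression (RFR) model. We optimize first and take the limit afterwards, so the AF may depend on the dimension $d$, the random features and the data. We measure simplicity by the Gaussian $L^p$ norm of the AF's derivative. Among AFs with bounded second moment, the simplest one that beats the best linear AF has norm $d^{\gamma_p+o(1)}$, where $\gamma_p=\min\{1,\frac32-\frac1p\}$. Below this exponent nothing is gained, even with knowledge of the target. Above it, an explicit AF computed from the training data brings ridge regression arbitrarily close to Bayes optimality within the RFR model.

## 1 Introduction

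In high dimension, the RFR model sees a fixed AF only through three Gaussian moments (Mei & Montanari, 2022). Wang & Bento (2023) used this to design AFs. They minimized the limiting objective over the three moments, and then found the AF of least norm with those moments.

In practice, AFs are tuned on the instance at hand, often within large families such as splines. An AF has infinitely many degrees of freedom, so the limit of the minimum need not equal the minimum of the limit. As far as we know, the two have not been compared. We determine when they agree. Our main conclusions are the following.

1. With positive regularization, linear AFs are optimal among all choices from a list of $e^{o(d)}$ candidates, however rough the candidates are. This holds at all width and sample ratios.
2. They remain optimal among all AFs of norm at most $d^{\gamma}$ if $\gamma<\gamma_p$. For the two norms of Wang and Bento, $\gamma_1=1/2$ and $\gamma_2=1$.
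3. For every $\gamma>\gamma_p$, a learnt AF does strictly better, and approaches the best value available to any learnt AF.
4. This AF has the same limiting moments as a linear one, so the three-moment formulas cannot detect its advantage.

### 1.1 Problem set up

Let $x_1,\dots,x_n,\theta_1,\dots,\theta_N$ be independent and uniform on $\mathbb S^{d-1}(\sqrt d)$, and let $y_j=f_d(x_j)+\epsilon_j$. An AF is a locally absolutely continuous function $\sigma:\mathbb R\to\mathbb R$. The RFR predictor is $f(x)=\sum_i a_i\sigma(\langle\theta_i,x\rangle/\sqrt d)$, where $a$ minimizes
$$\frac1n\sum_{j}(y_j-f(x_j))^2+\frac{N\lambda}{d}\|a\|^2 .$$
The objective of Wang and Bento combines test error and sensitivity:
$$L(\sigma)=(1-\alpha)\,\mathbb E_x(f(x)-f_d(x))^2+\alpha\,\|\mathbb E_x\nabla f(x)\|^2 .$$
Only the test point is averaged, so $L$ is a random function of $\sigma$.

Let $\varphi$ be the standard normal density. Define
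$$\mu_2(\sigma)=\int\sigma^2\varphi,\qquad \|\sigma\|_p=\Big(\int|\sigma'|^p\varphi\Big)^{1/p},\quad 1\le p\le\infty .$$
Wang and Bento use $p=1,2$. For $p=\infty$ the norm is the Lipschitz constant.

**Our question:** *how large must $\|\sigma\|_p$ be for $L(\sigma)$ to fall below the best value that fixed AFs attain?*

Appendix A discusses further related work.

## 2 Background on the asymptotic properties of the RFR model

**Assumption 1.** $N/d\to\psi_1$ and $n/d\to\psi_2$, with $\psi_1,\psi_2\in(0,\infty)$. The constants $\lambda>0$ and $\alpha\in[0,1)$ are fixed.

**Assumption 2.** The target is $f_d(x)=\langle\beta,x\rangle+f^{\rm NL}(x)$, with $\beta\sim\mathcal N(0,F_1^2I/d)$ and $F_1>0$. The centered Gaussian process $f^{\rm NL}$ has covariance $\sum_{k\ge2}F_{d,k}^2Q_k(\langle x,x'\rangle/d)$, where $Q_k$ is the Gegenbauer polynomial with $Q_k(1)=1$, and $\sum_kF_{d,k}^2=F_\star^2$. The $\epsilon_j$ are $\mathcal N(0,\tau^2)$. All sources of randomness are independent, and $\nu=(\tau^2+F_\star^2)/F_1^2>0$.

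This is the model of Wang and Bento with no intercept, Gaussian noise and a Gaussian prior on $\beta$. The prior lets us distinguish AFs that know the target from AFs that must learn it.

### 2.1 Gaussian equivalence

For a fixed regular AF, the nonlinear part of the features behaves like independent Gaussian noise (Mei & Montanari, 2022; Hu & Lu, 2023; Montanari & Saeed, 2022). These theorems do not cover our classes, which contain rapidly oscillating AFs, AFs with rare values of order $\sqrt d$, and AFs that depend on the labels. Our proofs do not use Gaussian equivalence.

### 2.2 Two results on the sphere

Apart from textbook probability, we rely on the following.

**Theorem 1** (Carlen et al., 2004; Barthe et al., 2006; stated in Barthe et al., 2011, §3.1). *Let $P_i$ be orthogonal projections and let $c_i>0$ satisfy $\sum_ic_iP_i\preceq I$. For $x$ uniform on the sphere and measurable $g_i\ge0$,*
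$$\mathbb E\prod_ig_i(P_ix)^{c_i/2}\le\prod_i\big(\mathbb E\,g_i(P_ix)\big)^{c_i/2}.$$

**Theorem 2** (Ghorbani et al., 2021, Proposition 3 with $k=2$). *If $n=O(d)$, then $\|(Q_2(\langle x_j,x_{j'}\rangle/d))_{j,j'}-I_n\|_{\rm op}\to0$ in probability.*

## 3 Main results

Put $t_{\max}=\min\{1,\psi_1,\psi_2\}$ and $\psi=\min\{1,\psi_1\}$. Let $t_B\in(0,1)$ be the smaller root of $(1-t)(\psi_2-t)=\nu t$. Define
$$D(t)=(\psi_1-t^2)(\psi_2-t^2)-t^2(1-t)^2,\qquad e(t)=\frac{\psi_1\psi_2(1-t)^2+\nu t^2(1+\psi_1-2t)}{D(t)} .$$
Three levels of the objective appear in our results:
$$\begin{aligned}
L_{\rm lin}&=(1-\alpha)F_\star^2+F_1^2\inf_{0\le t<t_{\max}}\{e(t)+\alpha(2t-1)\},\\
L_{\rm Bayes}&=(1-\alpha)(F_1^2+F_\star^2)-(1-\alpha)^2F_1^2\,\psi\,t_B,\\
L_{\rm app}&=(1-\alpha)(F_1^2+F_\star^2)-(1-\alpha)^2F_1^2\,\psi .
\end{aligned}$$

**Lemma 3.** *For all parameter values, $L_{\rm app}<L_{\rm Bayes}<L_{\rm lin}$.*

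We write w.h.p. for "with probability tending to one". Appendix B contains all proofs.

### 3.1 Simple activation functions cannot beat linear ones

**Theorem 4.** *Fix $M$. Let $\mathcal F_d$ be a deterministic set of $e^{o(d)}$ AFs, each with $\mu_2\le M$. Then*
$$\min_{\sigma\in\mathcal F_d}L(\sigma)\ge L_{\rm lin}-o_P(1).$$
*For every $\varepsilon>0$, some fixed linear AF has $L\le L_{\rm lin}+\varepsilon$ w.h.p.*

**Remark 1.** Taking $|\mathcal F_d|=1$ shows that $L_{\rm lin}$ is the optimum over fixed AFs. Letting $\psi_1\to\infty$ or $\psi_2\to\infty$ gives the one-variable problems behind Theorems 10 and 11 of Wang & Bento (2023), whose variable $x$ is our $2t-1$.

**Theorem 5.** *Fix $M$, $p\in[1,\infty]$ and $0<\gamma<\gamma_p=\min\{1,\frac32-\frac1p\}$. Then*
$$\inf\{L(\sigma):\ \mu_2(\sigma)\le M,\ \|\sigma\|_p\le d^\gamma\}\ \ge\ L_{\rm lin}-o_P(1).$$

The infimum is taken after the features, the data and the target have been drawn.

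*Proofs' main ideas.* We leave out one sample or one neuron at a time. For rough AFs the leverage scores need not concentrate, but they are bounded, and this suffices to derive five identities. Two sums of squares then give the lower bound, with equality for linear AFs. The bound fails with probability $e^{-cd}$, which yields Theorem 4. For Theorem 5, we use Theorem 1 and chaining to approximate every feature matrix of the class, in operator norm, using $e^{o(d)}$ step functions.

### 3.2 Slightly more complex activation functions are Bayes optimal

An AF is *learnt* if it is a measurable function of the features $\theta_i$ and the training data. The rule may use the constants of the model.

**Theorem 6.** *Fix $p\in[1,\infty]$, $\gamma>\gamma_p$ and $\varepsilon>0$.*

*(a) There are a constant $m_0$ and a learnt piecewise linear AF $\sigma(u)=m_0u+h(u)$ such that $\mu_2(h)\to0$ in probability and, w.h.p.,*
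$$\|\sigma\|_p\le d^\gamma,\qquad L(\sigma)\le L_{\rm Bayes}+\varepsilon .$$
*If $p\ge2$, then also $\sup|h|\to0$ in probability.*

*(b) If $h$ may depend on $\beta$, the same holds with $L_{\rm app}$ in place of $L_{\rm Bayes}$.*

*(c) Neither level can be improved, whatever the norm. For fixed $M$, every learnt AF with $\mu_2\le M$ has $L\ge L_{\rm Bayes}-o_P(1)$, and $\inf_{\mu_2(\sigma)\le M}L(\sigma)\ge L_{\rm app}-o_P(1)$.*

*Proof's main ideas.* Adding three rank-one matrices to the feature matrix makes ridge regression return the weights we want. To imitate a matrix $vw^\top$, we place a narrow bump at the preactivation of sample $j$ and neuron $i$, with height roughly proportional to $v_jw_i$. Each bump overlaps polynomially many others. The interference nevertheless cancels once the width is slightly below $1/d$. For $p<2$ it is cheaper to put the bumps in the Gaussian tail, which explains the smaller exponent.

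Theorems 5 and 6 together answer our question.

**Corollary 7.** *For every $\ell\in(L_{\rm app},L_{\rm lin})$ and every sufficiently large constant $M$,*
$$\inf\{\|\sigma\|_p:\ \mu_2(\sigma)\le M,\ L(\sigma)\le\ell\}=d^{\gamma_p+o_P(1)} .$$

### 3.3 Important observations

**Observation 1.** The exponent does not depend on $\ell$. On the polynomial scale, a small constant improvement costs as much as the largest possible one.

**Observation 2.** The improvement can be large. Take $\psi_1=\psi_2=F_1=1$, $\alpha=F_\star=0$ and $\tau^2=0.01$. Then $L_{\rm lin}\approx0.406$ and $L_{\rm Bayes}\approx0.095$. As $\tau\to0$, these values tend to $1/3$ and $0$.

**Observation 3.** In the limiting problem, the norm only breaks ties between equally good AFs. Here it affects performance. A budget of $d^{3/4}$ suffices to approach $L_{\rm Bayes}$ in $\|\cdot\|_1$, and gives no gain in $\|\cdot\|_2$.

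## 4 Conclusion and future work

Optimization over AFs commutes with the high-dimensional limit below the exponent $\gamma_p$, and fails to commute above it. We have not described the critical window. We also keep $\lambda>0$ fixed and $\mu_2$ bounded, so the ridgeless case is not covered.

Our construction computes a good estimator and then encodes it in the AF. We do not know whether gradient training of a fine spline finds anything similar. Finally, the sensitivity in $L$ averages the gradient before taking its norm, so it does not penalize oscillation. The answer may change for $\mathbb E_x\|\nabla f\|^2$.

## A More on related work

Adlam et al. (2022) and Demir & Doğan (2023) also optimize nonlinearities through finitely many Gaussian parameters. The former note the optimality of a tuned linear model at infinite width. The function $e(t)$ is a reparametrization of the formula of Mei & Montanari (2022) for linear AFs. What we add is that it gives a lower bound for rough and adaptively chosen AFs.

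Ma et al. (2024, 2025) learn the AF in a basis of bumps and bound the excess risk from above. They do not study the proportional regime or the complexity an AF needs. Haas et al. (2023) add small, data-independent oscillations to an AF to obtain benign overfitting. The idea of storing information in an AF goes back at least to Maiorov & Pinkus (1999).

Several of our techniques are borrowed. Leaving out both samples and coordinates follows El Karoui et al. (2013). Concentration through rank inequalities follows Guntuboyina & Leeb (2009). Lemma 12 combines a case split in the spirit of Friedman et al. (1989) with the discrepancy bound of Bollobás & Nikiforov (2004). Zou & Vershynin (2026) prove a related subgaussian bound for discontinuous functions of well-conditioned Gaussian vectors.

## B Proofs

### B.1 Notation and reductions

Rescale the labels so that $F_1=1$. Multiplying $\sigma$ by $d/\sqrt{nN\lambda}$, which converges to a positive constant, lets us assume $nN\lambda/d^2=1$. Write $\bar\alpha=1-\alpha$. Constants $C,c>0$ may depend on all fixed parameters. Matrix norms are operator norms unless marked $F$.

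From now on, divide $x_j$, $\theta_i$ and $y$ by $\sqrt d$. Let $X$ and $\Theta$ have the unit rows $x_j$ and $\theta_i$. For a large constant $K$, the event $\Omega=\{\|X\|,\|\Theta\|\le K\}$ holds w.h.p.

The preactivations form the matrix $U=(u_{ji})=\sqrt d\,X\Theta^\top$. Each has density $\varphi_d(u)\propto(1-u^2/d)_+^{(d-3)/2}$. We have $\varphi_d\le C\varphi$ everywhere, and $\varphi_d\ge c\varphi$ for $|u|\le d^{1/4}$. Write $\varphi_d[h]=\int h\varphi_d$, and $\varphi_d[\mathcal I]$ for the mass of an interval. By rotation invariance, preactivations indexed by the edges of a bipartite forest are independent. In particular, any two are independent.

Set $Z=\sigma(U)/\sqrt d$. The weights $a$ and the residual $r=y-Za$ solve
$$H_Z\binom ra=\binom y0,\qquad H_Z=\begin{pmatrix}I&Z\\-Z^\top&I\end{pmatrix}.$$
Since $H_Z-I$ is skew-symmetric,
$$\|H_Z^{-1}\|\le1,\qquad \|H_Z^{-1}-H_{Z'}^{-1}\|\le\|Z-Z'\|. \tag{1}$$
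Define
$$m=m(\sigma)=\varphi_d[u\sigma],\qquad b=m\Theta^\top a,\qquad J(\sigma)=\|b-\bar\alpha\beta\|^2 .$$
The vector $b$ is the coefficient of the linear part of $f$. These definitions also make sense for measurable $\sigma\in L^2(\varphi_d)$.

Apply Theorem 1 to $\exp(2\delta g_i/c_i)$, with $g_i$ bounded and centered, and expand to second order in $\delta$. By density, for all square-integrable $g_i$,
$$\operatorname{Var}\sum_ig_i(P_ix)\le\sum_i\frac2{c_i}\operatorname{Var}g_i(P_ix). \tag{2}$$

**Lemma 8.** *Uniformly over AFs with $\mu_2\le M$,*
$$L(\sigma)\ge J(\sigma)+\alpha\bar\alpha+\bar\alpha F_\star^2-o_P(1).$$
*Equality holds up to $o_P(1)$ if $\sigma=m_0u+h$ with $\varphi_d[h^2]+d\,\varphi_d[h]^2=o_P(1)$.*

*Proof.* By (1), $\|a\|\le\|y\|=O_P(1)$. We have $\mathbb E_x\nabla f=\varphi_d[\sigma']\Theta^\top a$. Integration by parts and Cauchy–Schwarz give
$$\varphi_d[\sigma']-m=\varphi_d\Big[\sigma\,\frac{u(u^2-3)}{d-u^2}\Big]=O(1/d).$$
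So the sensitivity is $\|b\|^2+o_P(1)$.

By the Funk–Hecke formula, the degree-$k$ part of $f$ lies in the span of the $N$ zonal harmonics with poles $\theta_i$, whatever $\sigma$ is. For $k\ge2$, the degree-$k$ harmonics have dimension at least $cd^2$, and $f^{\rm NL}$ is isotropic on them. Its projection on the sum of these spans therefore has expected squared norm $O(1/d)$. Also $\|f^{\rm NL}\|_{L^2}^2\to F_\star^2$ in probability. Hence the test error is at least $\|b-\beta\|^2+F_\star^2-o_P(1)$. Completing the square gives the inequality.

If $\sigma=m_0u+h$, then (2) bounds the squared $L^2$ distance from $f$ to its linear part by
$$\|a\|^2\big(N\varphi_d[h]^2+2\|\Theta\|^2\varphi_d[h^2]\big).$$
This gives the equality case. ∎

Given $X$, the vector $\xi=y-X\beta$ is centered Gaussian with covariance $\Sigma/d$, where $\|\Sigma-\nu I\|=o_P(1)$. Indeed, Theorem 2 handles degree 2. By orthogonality, the off-diagonal part coming from degrees $k\ge3$ has expected squared Frobenius norm $O(n^2/d^3)$.

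We can thus couple $\xi$, up to $o_P(1)$ in norm, with a $\mathcal N(0,\nu I/d)$ vector independent of $(X,\Theta,\beta)$. By (1), this substitution changes $J$ by $o_P(1)$, uniformly over $\sigma$ with $m$ bounded. We make the substitution in B.3 and B.4.

Finally, set
$$J_0(t)=e(t)+2\alpha t-1+\bar\alpha^2,\qquad J_{\rm lin}=\inf_{0\le t<t_{\max}}J_0(t).$$
Under Lemma 8, the levels $L_{\rm lin}$, $L_{\rm Bayes}$ and $L_{\rm app}$ correspond to the values $J_{\rm lin}$, $\bar\alpha^2(1-\psi t_B)$ and $\bar\alpha^2(1-\psi)$ of $J$.

### B.2 Proof of Lemma 3 and a monotonicity lemma

Write $k_1=1+\psi_1-2t$ and $k_2=1+\psi_2+\nu-2t$. On $[0,t_{\max})$, the functions $k_1,k_2,D$ are positive.

*Proof of Lemma 3.* The first inequality holds because $t_B<1$.

Expanding gives $e(t)-1+2t=t^2/\varrho$, where $\varrho=D/(k_1k_2)$. Thus
$$J_0(t)=t^2/\varrho-2\bar\alpha t+\bar\alpha^2\ge\bar\alpha^2(1-\varrho).$$
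We also have
$$\psi_1-t^2=k_1-(1-t)^2=\psi_1k_1-(\psi_1-t)^2,\qquad \psi_2-t^2=t_Bk_2-(t-t_B)^2 .$$
Therefore
$$\varrho\le\psi t_B-\frac{\psi(t-t_B)^2}{k_2}-\frac{t^2(1-t)^2}{k_1k_2}.$$
Since $0<t_B<1$, the sum of the subtracted terms is bounded away from zero. Hence $J_{\rm lin}>\bar\alpha^2(1-\psi t_B)$. ∎

**Lemma 9.** *If $t\in[0,1)$, $t^2<\psi_1$ and $D(t)>0$, then $J_0(t)\ge J_{\rm lin}$.*

*Proof.* The hypotheses imply $t^2<\psi_2$. We may assume $t\ge t_{\max}$, so that $t_{\max}=\psi_i$ for some $i$.

On $[t_{\max},t]$, the function $(\psi_i-z^2)/(1-z)^2$ is positive and has derivative $2(\psi_i-z)/(1-z)^3\le0$. So $D(z)/(1-z)^2$ is decreasing there, and hence positive. The first summand of $e$ is therefore increasing.

The second summand is $\nu v/(\psi_2-v)$, where $v=z^2k_1(z)/(\psi_1-z^2)<\psi_2$. It is increasing because
$$v'=\frac{2z\,[(\psi_1-z)^2+(1-z)(\psi_1-z^2)]}{(\psi_1-z^2)^2}\ge0 .$$
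So $J_0(t)\ge J_0(t_{\max})$, which is at least $J_{\rm lin}$ by continuity. ∎

### B.3 Proof of Theorem 4

Fix a large constant $C_1$. Let $\mathcal G_d$ be the set of measurable $\sigma$ with
$$|m(\sigma)|\le C_1,\qquad \varphi_d[(1+u^2)\sigma^2]\le C_1\log d .$$

**Lemma 10.** *Let $\sigma\in\mathcal G_d$. Fix $\Theta$ and $B\in\mathbb R^{d\times N}$ of bounded norm. Let $x$ be a uniform unit vector and $z=\sigma(\sqrt d\,\Theta x)/\sqrt d$. Then $x^\top Bz$ has mean $m\operatorname{tr}(B\Theta)/d$ and variance $O(d^{-1}\log d)$.*

*Proof.* Write the $i$th column of $B$ as $\kappa_i\theta_i+B_i^\perp$ with $B_i^\perp\perp\theta_i$, and put $u_i=\sqrt d\langle\theta_i,x\rangle$. Then
$$x^\top Bz=\frac1d\sum_i\kappa_iu_i\sigma(u_i)+\frac1{\sqrt d}\sum_i\sigma(u_i)\langle B_i^\perp,x\rangle .$$
The first term has the stated mean. By (2) with $c_i=\|\Theta\|^{-2}$, its variance is at most $C\varphi_d[u^2\sigma^2]/d$.

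In the second sum, the $i$th summand is centered and has variance at most $\varphi_d[\sigma^2]\|B_i^\perp\|^2/(d-1)$. Let $P_i$ project on $\operatorname{span}(\theta_i,B_i^\perp)$. The matrix $B^\perp=B-\Theta^\top\operatorname{diag}(\kappa_i)$ has bounded norm, so
$$\sum_i\|B_i^\perp\|^2P_i=\Theta^\top\operatorname{diag}(\|B_i^\perp\|^2)\Theta+B^\perp B^{\perp\top}\preceq CI .$$
Apply (2) with $c_i=\|B_i^\perp\|^2/C$, omitting zero summands. ∎

The lemma also holds with samples and neurons exchanged. We will also use the standard fact that $x^\top Bx=\operatorname{tr}B/d+O_{L^2}(d^{-1/2})$ for square $B$ of bounded norm.

Let $\mathsf E$ denote conditional expectation given $(X,\Theta)$.

**Lemma 11.** *For every deterministic sequence $\sigma_d\in\mathcal G_d$, we have $\mathsf EJ(\sigma_d)\ge J_{\rm lin}-o_P(1)$. If $\sigma_d(u)=m_du$ with $m_d\to m$, then $\mathsf EJ\to J_0(t)$ in probability, where $t\in[0,t_{\max})$ solves*
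$$t=m^2(1-t)(\psi_1-t)(\psi_2-t). \tag{3}$$

*Proof.* Let $G=(I+Z^\top Z)^{-1}$, $G'=(I+ZZ^\top)^{-1}$ and $s=X^\top r$. Write $[v,v']=\mathsf E\langle v,v'\rangle$, and define
$$t=[b,\beta]=\frac md\operatorname{tr}(\Theta^\top GZ^\top X),\qquad g_1=\frac{m^2}d\operatorname{tr}G,\qquad g_2=\frac1d\operatorname{tr}G',$$
$$A=m^2[a,a],\qquad R=[r,r],\qquad \hat e=[\beta-b,\beta-b].$$
Note that $[s,\beta]=\operatorname{tr}(X^\top G'X)/d$. We write $Y\approx Y'$ if $\mathbb E(|Y-Y'|1_\Omega)\to0$, uniformly in any index.

Each of $\beta,a,r,b,s$ equals $d^{-1/2}$ times a matrix applied to the standard Gaussian vector that generates $(\beta,\xi)$. By (1), these matrices have bounded norm on $\Omega$, so all the scalars above are bounded there. Deleting a sample or a neuron changes the matrices by bounded rank, after padding with zeros. It therefore changes brackets and normalized traces by $O(1/d)$.

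We apply Lemma 10 conditionally on the undeleted rows of $X$ and $\Theta$, on the event that they form matrices of norm at most $K$. This event contains $\Omega$ and is independent of the deleted vector.

*Step 1: delete sample $j$.* Mark the reduced problem by $(j)$, and let $z_j$ be the $j$th row of $Z$. The normal equations give
$$r_j=G'_{jj}\hat r_j,\qquad \hat r_j=\langle x_j,\beta\rangle+\xi_j-\langle z_j,a^{(j)}\rangle,$$
$$s=s^{(j)}+\big(x_j-X_{(j)}^\top Z_{(j)}G^{(j)}z_j\big)r_j .$$
By Lemma 10,
$$d\,\mathsf E\big(\hat r_j\langle x_j,v^{(j)}\rangle\big)\approx[\beta-b,v]\qquad\text{for }v\in\{\beta,b,s\}. \tag{4}$$
The same lemma shows that $\langle x_j,s-s^{(j)}\rangle$ is $r_j$ times a coefficient $\approx1-t$.

Now sum $[s,v]=\sum_j\mathsf E(r_j\langle x_j,v\rangle)$. The errors remain negligible because $0\le G'_{jj}\le1$ and $\mathsf Er_j^2\le C/d$. We obtain
$$[s,\beta]\approx g_2(1-t),\qquad [s,s]\approx g_2[\beta-b,s]+(1-t)R. \tag{5}$$

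Put $\ell_j=\langle x_j,\beta-b^{(j)}\rangle+\xi_j$. Then $d\,\mathsf E\ell_j^2\approx\hat e+\nu$, and (4) gives $d\,\mathsf E(\hat r_j\ell_j)\approx\hat e+\nu$. Hence
$$0\le\sum_j\mathsf E\Big(r_j-\frac{g_2}{\psi_2}\ell_j\Big)^2\approx R-\frac{g_2^2}{\psi_2}(\hat e+\nu). \tag{6}$$

*Step 2: delete neuron $i$.* Mark the reduced problem by $[i]$, and let $z^i$ be the $i$th column of $Z$. Now $a_i=G_{ii}\hat a_i$ with $\hat a_i=\langle z^i,r^{[i]}\rangle$, and $r=r^{[i]}-G'^{[i]}z^ia_i$. Consequently,
$$s=s^{[i]}-X^\top G'^{[i]}z^ia_i,\qquad b=b^{[i]}+m\big(\theta_i-\Theta_{[i]}^\top Z_{[i]}^\top G'^{[i]}z^i\big)a_i .$$
Lemma 10 gives $d\,\mathsf E(\hat a_i\langle\theta_i,v^{[i]}\rangle)\approx m[s,v]$ for $v\in\{\beta,b,s\}$. It also shows that $\langle\theta_i,b-b^{[i]}\rangle$ and $\langle\theta_i,s-s^{[i]}\rangle$ are $a_i$ times coefficients $\approx m(1-t)$ and $\approx-m[s,\beta]$, respectively.

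Summing $[b,v]=m\sum_i\mathsf E(a_i\langle\theta_i,v\rangle)$ gives
$$t\approx g_1[s,\beta],\qquad [b,b]\approx g_1[s,b]+(1-t)A,\qquad [b,s]\approx g_1[s,s]-[s,\beta]A. \tag{7}$$
As in Step 1,
$$0\le\sum_i\mathsf E\Big(ma_i-\frac{g_1}{\psi_1}\langle\theta_i,s^{[i]}\rangle\Big)^2\approx A-\frac{g_1^2}{\psi_1}[s,s]. \tag{8}$$

*Step 3: solve the relations.* Every subsequence has a further subsequence along which, almost surely, $\Omega$ eventually holds and all errors tend to zero. It suffices to study limit points of the bounded scalars along it. At such a point, (5)–(8) are exact.

The first equations of (5) and (7) give $t=g_1g_2(1-t)$, so $t\in[0,1)$. Put
$$\zeta_1=b-g_1s,\qquad \zeta_2=s-g_2(\beta-b).$$
Then (5) and (7) state that both vectors are orthogonal to $\beta$, and that
$$[\zeta_1,b]=(1-t)A,\qquad[\zeta_1,s]=-g_2(1-t)A,\qquad[\zeta_2,s]=(1-t)R .$$
It follows that $[\zeta_1,\zeta_2]=0$, and so $[\zeta_2,b]=g_1(1-t)R$. Since $(1+g_1g_2)(1-t)=1$, we get $[\zeta_1,\zeta_1]=A$ and $[\zeta_2,\zeta_2]=R$.

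The definitions give $b=t\beta+(1-t)(\zeta_1+g_1\zeta_2)$ and $g_1s=b-\zeta_1$. With $V=(1-t)^2g_1^2R$, orthogonality yields
$$\hat e=(1-t)^2(1+A)+V,\qquad g_1^2[s,s]=t^2(1+A)+V .$$
So (6) and (8) imply
$$\psi_2V\ge t^2(\hat e+\nu),\qquad(\psi_1-t^2)(1+A)\ge\psi_1+V .$$
The second inequality forces $t^2<\psi_1$, and hence $k_1>0$. Combining the two,
$$(\psi_1-t^2)\hat e\ \ge\ \psi_1(1-t)^2+k_1V\ \ge\ \psi_1(1-t)^2+k_1t^2(\hat e+\nu)/\psi_2 .$$
Since $D=\psi_2(\psi_1-t^2)-t^2k_1$, this reads
$$D(t)\,\hat e\ge\psi_1\psi_2(1-t)^2+\nu t^2k_1>0 .$$
Thus $D(t)>0$ and $\hat e\ge e(t)$. As $\mathsf EJ=\hat e+2\alpha t-1+\bar\alpha^2$, Lemma 9 proves the first claim.

*Step 4: linear AFs.* Here $Z=mX\Theta^\top$, so $\hat r_j=\ell_j$ and $\hat a_i=m\langle\theta_i,s^{[i]}\rangle$. The quadratic forms in
$$G'_{jj}=(1+z_j^\top G^{(j)}z_j)^{-1},\qquad G_{ii}=(1+z^{i\top}G'^{[i]}z^i)^{-1}$$
concentrate at values that do not depend on the index. So $G'_{jj}\approx g_2/\psi_2$ and $m^2G_{ii}\approx g_1/\psi_1$. The sums in (6) and (8) vanish in the limit, which gives $\hat e=e(t)$.

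Moreover $t=\operatorname{tr}(GZ^\top Z)/d$. In the limit, therefore, $t\le t_{\max}$, $g_1=m^2(\psi_1-t)$ and $g_2=\psi_2-t$. This gives (3). Its root is unique because the right side is nonincreasing on $[0,t_{\max}]$. ∎

We now make the bound exponentially likely. Fix $\sigma\in\mathcal G_d$ and $\varepsilon>0$. Write $b-\bar\alpha\beta=Bg/\sqrt d$, with $g$ standard Gaussian and $B=B(X,\Theta)$. On $\Omega$ we have $\|B\|\le C_0$. Let
$$\Psi=\frac1d\sum_k\min\{s_k(B),C_0\}^2,$$
where the $s_k(B)$ are the singular values.

Replacing one $x_j$ or one $\theta_i$ changes $B$ by rank at most 3. By interlacing, it changes $\Psi$ by at most $3C_0^2/d$. McDiarmid's inequality gives $\Pr(|\Psi-\mathbb E\Psi|>\varepsilon)\le2e^{-cd}$.

On $\Omega$ we have $\Psi=\mathsf EJ$. There, concentration of Gaussian quadratic forms gives $|J-\mathsf EJ|\le\varepsilon$ outside conditional probability $2e^{-cd}$. Lemma 11 applies to every sequence, so $\inf_{\mathcal G_d}\mathbb E\Psi\ge J_{\rm lin}-o(1)$. A union bound now gives
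$$\min_{\sigma\in\mathcal N_d}J(\sigma)\ge J_{\rm lin}-o_P(1)\quad\text{for deterministic }\mathcal N_d\subset\mathcal G_d\text{ with }|\mathcal N_d|=e^{o(d)}. \tag{9}$$

*Proof of Theorem 4.* Let $T=\lceil\sqrt{6\log d}\,\rceil$. W.h.p. all $|u_{ji}|<T$. Replacing $\sigma$ by $\sigma1_{[-T,T]}\in\mathcal G_d$ then leaves $Z$ unchanged, and changes $m$ by $o(1)$ uniformly. The lower bound follows from (9) and Lemma 8.

As $m$ varies, the root of (3) takes every value in $[0,t_{\max})$. The claim for linear AFs follows from Lemma 11, the concentration of $J$, and the equality case of Lemma 8. ∎

### B.4 Proof of Theorem 5

Let $|h|\le1_{\mathcal I}$, where $\varphi_d[\mathcal I]\le q$, and put $h_0=h-\varphi_d[h]$. Take $S\subset[n]$ and $S'\subset[N]$, and let $k=|S||S'|$. Condition on $\Theta$ with $\|\Theta\|\le K$, and apply Theorem 1 to each row with $c_i=K^{-2}$. For $|\delta|\le1$,
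$$\log\mathbb E\exp\Big(\delta\sum_{S\times S'}h_0(u_{ji})\Big)\le\frac{k}{2K^2}\log\varphi_d\big[e^{2K^2\delta h_0}\big]\le C\delta^2qk .$$
Hence, for every $z>0$,
$$\Pr\Big(\Omega\cap\Big\{\Big|\sum_{S\times S'}h_0(u_{ji})\Big|>C(\sqrt{qkz}+z)\Big\}\Big)\le2e^{-z}. \tag{10}$$

**Lemma 12.** *Let $q\ge\max\{\varphi_d[\mathcal I],1/d\}$ and $\Lambda\ge d$. Let $\mathcal H$ be a deterministic set of at most $e^\Lambda$ functions with $|h|\le1_{\mathcal I}$. On $\Omega$, outside an event of probability $O(d^{-10})$,*
$$\big\|h(U)-\varphi_d[h]\mathbf 1\mathbf 1^\top\big\|\le C\sqrt{q\Lambda}\,\log^2d\qquad\text{for all }h\in\mathcal H .$$

*Proof.* We first bound all the sums in (10) by $C\sqrt{q\Lambda k}\log d$.

If $qk\ge\Lambda$, use (10) with $z=C\Lambda$ and a union bound over $h,S,S'$.

If $qk<\Lambda$, bound the sum by $qk+\#(S,S')$, where $\#(S,S')$ counts the entries of the block that lie in $\mathcal I$. Apply (10) to $1_{\mathcal I}$ in two ways.

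- With $z=C(|S|+|S'|)\log d$, it gives $\#(S,S')\le Cqk+C\max\{|S|,|S'|\}\log d$ for all blocks.
- With $z=C\log d$, it bounds the count in each row and each column by $Cqd\log d$. So $\#(S,S')\le Cqd\min\{|S|,|S'|\}\log d$.

A minimum is at most a geometric mean, so $\#(S,S')\le Cqk+C\sqrt{qdk}\log d$. This suffices, since $qk\le\sqrt{q\Lambda k}$ and $d\le\Lambda$.

To pass to the operator norm, write a nonnegative unit vector as $v=\int_0^\infty1_{\{v>z\}}dz$. With $v^*$ its decreasing rearrangement,
$$\int_0^\infty|\{v>z\}|^{1/2}dz=\sum_lv_l^*(\sqrt l-\sqrt{l-1})\le C\sqrt{\log d}.$$
Apply this to the positive and negative parts of both test vectors. ∎

*Proof of Theorem 5.* Put $\eta=(\gamma_p-\gamma)/4$ and $T_0=\lceil\sqrt{2(1+\eta)\log d}\,\rceil$, and keep $T$ from B.3. Divide $[-T,T)$ into cells of length $d^{-20}$. By Markov's inequality and pairwise independence, the following hold w.h.p.:

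- all preactivations lie in $[-T,T)$;
- no cell contains two of them;
- at most $d^{1-\eta/2}$ of them lie outside $[-T_0,T_0)$.

Fix any $\sigma$ in the class. All estimates below are uniform in $\sigma$.

*Step 1: discretize.* On $[-T,T]$ we have $\varphi\ge d^{-3-o(1)}$. Since $\|\sigma\|_1\le d$ and $\mu_2\le M$, the variation and the supremum of $|\sigma|$ there, and the variation of $\sigma$, are at most $d^5$.

On each cell, let $\bar\sigma$ equal the value of $\sigma$ at one point of the cell. Choose the preactivation if the cell contains one. Then $\bar\sigma(U)=\sigma(U)$, and $\int_{-T}^T(\sigma-\bar\sigma)^2\le d^{-10}$.

*Step 2: approximate on unit intervals.* Divide $[-T_0,T_0)$ into unit intervals $\mathcal I$, and set $q_{\mathcal I}=\varphi_d[\mathcal I]+1/d$. On $\mathcal I$, the density $\varphi$ varies by a factor $d^{o(1)}$ and is at least $d^{-1-\eta-o(1)}$. So $\varphi\ge d^{-\eta-o(1)}q_{\mathcal I}$ there.

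The variation $V_{\mathcal I}$ of $\bar\sigma$ on $\mathcal I$ is at most $\int_{\mathcal I}|\sigma'|$. Hölder's inequality gives
$$V_{\mathcal I}\sqrt{q_{\mathcal I}}\le d^{\gamma+\eta+o(1)}q_{\mathcal I}^{1/2-1/p}\le d^{\gamma+\eta+1-\gamma_p+o(1)}\le d^{1-2\eta}. \tag{11}$$

Let $l_*=\lceil2\log_2d\rceil$. For $0\le l\le l_*$, set $\delta_{\mathcal I,l}=2^{-l}d^{-\eta}/\sqrt{q_{\mathcal I}}$. Scan $\mathcal I$ from the left, and start a new piece whenever $\bar\sigma$ differs by more than $\delta_{\mathcal I,l}/2$ from its value at the start of the current piece. Round each starting value to the nearest multiple of $\delta_{\mathcal I,l}$.

This gives a step function $\sigma_{\mathcal I,l}$, supported on $\mathcal I$ and within $\delta_{\mathcal I,l}$ of $\bar\sigma$ there. By (11), it has at most $1+2V_{\mathcal I}/\delta_{\mathcal I,l}\le3\cdot2^ld^{1-\eta}$ pieces. Its knots and values come from deterministic sets of size at most $d^C$.

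*Step 3: chain.* The difference $h_{\mathcal I,l}=\sigma_{\mathcal I,l+1}-\sigma_{\mathcal I,l}$ is bounded by $2\delta_{\mathcal I,l}1_{\mathcal I}$. It belongs to a deterministic set of size at most $\exp(2^ld)$. We apply Lemma 12 to each of the $O(\log^2d)$ pairs $(\mathcal I,l)$. W.h.p., simultaneously for all $\sigma$,
$$\sum_{\mathcal I}\sum_{l<l_*}\big\|h_{\mathcal I,l}(U)-\varphi_d[h_{\mathcal I,l}]\mathbf 1\mathbf 1^\top\big\|\le Cd^{1/2-\eta}\log^4d. \tag{12}$$

*Step 4: form the net.* Let $c_0$ be $\sum_{\mathcal I,l<l_*}\varphi_d[h_{\mathcal I,l}]$, rounded to a multiple of $d^{-2}$. Then $c_0=o(1)$. Let $\sigma_{\rm tail}$ equal $\bar\sigma$, rounded in the same way, on the occupied cells outside $[-T_0,T_0)$, and zero elsewhere. Define
$$\tilde\sigma=c_0+\sigma_{\rm tail}+\sum_{\mathcal I}\sigma_{\mathcal I,0}.$$
Over all instances and all $\sigma$, there are at most $\exp(Cd^{1-\eta/2}\log d)$ such functions.

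The matrix $\sigma(U)-\tilde\sigma(U)$ is the sum of the matrices in (12) and a matrix with entries $O(d^{-3/2})$. Its norm is therefore $o(\sqrt d)$.

The tail cells have total length at most $d^{-19}$, and $\sum_{\mathcal I}\delta_{\mathcal I,0}^2q_{\mathcal I}=o(1)$. So $\tilde\sigma-\sigma1_{[-T_0,T_0)}\to0$ in $L^2(\varphi_d)$. By Cauchy–Schwarz, $m(\tilde\sigma)-m(\sigma)=o(1)$. Since $\tilde\sigma=c_0$ outside $[-T,T]$, we also have $\tilde\sigma\in\mathcal G_d$.

By (1), $J(\sigma)-J(\tilde\sigma)=o_P(1)$ uniformly. Apply (9) to the set of all possible $\tilde\sigma$, and then Lemma 8. ∎

### B.5 Proof of Theorem 6

We return to the original labels. The next lemma shows how an AF can imitate a rank-one matrix.

**Lemma 13.** *Let $\gamma>\gamma_p$. Suppose that, given $(X,\Theta)$, the vectors $v,v'\in\mathbb R^n$ and $w,w'\in\mathbb R^N$ are jointly centered Gaussian, with covariance $\preceq CI/d$ w.h.p. There is a piecewise linear $h$, computed from $U,v,w$ and $\mathsf E\,vw^\top$, such that $\Delta=h(U)/\sqrt d$ satisfies*
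$$\|(\Delta-vw^\top)w'\|+\|(\Delta-vw^\top)^\top v'\|=o_P(1).$$
*Moreover, $d^{-\gamma}\|h\|_p$, $\mu_2(h)$ and $\sqrt d\,\varphi_d[h]$ are $o_P(1)$. If $p\ge2$, so is $\sup|h|$.*

*Proof.* Fix $0<\eta<\min\{1/4,(\gamma-\gamma_p)/2\}$, and put $\omega=d^{-1-\eta}$. If $p\ge2$, take $\mathcal I=[0,1]$. Otherwise take the unit interval with left endpoint $\sqrt{2(1-2\eta)\log d}$. Then $q=\varphi_d[\mathcal I]$ is of order one in the first case, and equals $d^{-1+2\eta+o(1)}$ in the second.

Let $k(z)=(1-|z|)_+$. Colons denote Wick products given $(X,\Theta)$, so that ${:}v_jw_i{:}=v_jw_i-\mathsf E\,v_jw_i$. Define
$$h(u)=\frac{\sqrt d}{q}\sum_{(j,i):\,u_{ji}\in\mathcal I}{:}v_jw_i{:}\;k\Big(\frac{u-u_{ji}}\omega\Big). \tag{13}$$
We use two standard facts (Janson, 1997). A homogeneous Wick polynomial of degree $l\le3$ in our vectors has second moment at most $Cd^{-l}$ times the sum of its squared coefficients. In degree two, it has exponential tails on the scale of its standard deviation.

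*Step 1: counting.* Call a row or a column of $U$ a *line*. Let $\mathcal I^+$ be the $2\omega$-neighborhood of $\mathcal I$, whose Gaussian mass is $O(q)$. By (10) and union bounds, the following hold w.h.p.:

- $\mathcal I^+$ contains at most $Cdq$ entries of each line;
- each subinterval of $\mathcal I^+$ of length $2\omega$ contains at most $C\log d$ entries of each line, and at most $d^{2+o(1)}q\omega$ entries in total.

We claim that, w.h.p., the union of any two lines contains at most
$$Cd^{1-\eta}q\log d \tag{14}$$
pairs of distinct entries that lie in $\mathcal I^+$ and within $\omega$ of each other.

Reveal the entries of the union one at a time. For a single line, or a row and a column, the entries are independent and have bounded density.

For two rows, condition on $x_j,x_{j'}$. We may assume that $\varrho=\langle x_j,x_{j'}\rangle$ satisfies $|\varrho|\le1/2$, and stop revealing if an entry exceeds $\sqrt d/2$ in modulus. Both exceptions are exponentially unlikely. The pairs $(u_{ji},u_{j'i})$ are independent over $i$. Given $u_{ji}=u$, the other entry has the law of
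$$\varrho u+\sqrt{(1-\varrho^2)(d-u^2)/(d-1)}\;u',\qquad u'\sim\varphi_{d-1}.$$
So the conditional densities are again bounded. Two columns are treated in the same way.

Stop also if more than $Cdq$ revealed entries lie in $\mathcal I^+$. Until we stop, a new entry falls within $\omega$ of one of those entries with conditional probability at most $Cdq\omega$. By Chernoff's bound, this happens at most $Cd^{1-\eta}q$ times, outside probability $\exp(-d^{\eta-o(1)})$. Each occurrence creates at most $C\log d$ pairs. A union bound over pairs of lines proves (14).

From now on, condition on $(X,\Theta)$ satisfying these bounds, the covariance bound, and Lemma 12 for $\mathcal H=\{1_{\mathcal I}\}$.

*Step 2: the size of $h$.* At each $u$, at most $d^{2+o(1)}q\omega$ terms contribute to (13). So $h(u)$ and $\omega h'(u)$ have standard deviation at most $d^{-\eta/2+o(1)}q^{-1/2}$. The function $h$ has $O(d^2)$ linear pieces, so w.h.p.
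$$\sup|h|+\omega\sup|h'|\le d^{-\eta/2+o(1)}q^{-1/2}.$$
Since $h$ is supported in $\mathcal I^+$, this gives $\mu_2(h)\le d^{-\eta+o(1)}$ and
$$\|h\|_p\le d^{1+\eta/2+o(1)}q^{1/p-1/2}\le d^{\gamma_p+3\eta/2+o(1)} .$$
It also gives $\sup|h|\to0$ when $p\ge2$.

The mean $\varphi_d[h]$ is a Wick polynomial with $O(d^2q)$ coefficients, each of size at most $d^{1/2+o(1)}\omega$. So $\sqrt d\,\varphi_d[h]$ has standard deviation at most $d^{-\eta+o(1)}$.

*Step 3: the interference.* Define the tensor
$$E_{ji,j'i'}=q^{-1}1_{\mathcal I}(u_{j'i'})\,k\Big(\frac{u_{ji}-u_{j'i'}}\omega\Big)-\delta_{jj'}\delta_{ii'} .$$
Since $\|\mathsf E\,vw^\top\|\le C/d$, it suffices to bound the vector whose $j$th coordinate is $\sum_{i,j',i'}E_{ji,j'i'}\,{:}v_{j'}w_{i'}{:}\,w'_i$. Wick's formula gives
$${:}v_{j'}w_{i'}{:}\,w'_i={:}v_{j'}w_{i'}w'_i{:}+v_{j'}\,\mathsf E(w_{i'}w'_i)+w_{i'}\,\mathsf E(v_{j'}w'_i).$$
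Let $E^{(1)}$ be $E$ viewed as a matrix with rows $(j,j')$ and columns $(i,i')$. Let $E^{(2)}$ have rows $(j,i')$ and columns $(j',i)$. Each covariance matrix has operator norm and squared Frobenius norm at most $C/d$. The expected squared norm of our vector is therefore at most
$$C\big(d^{-3}\|E\|_F^2+d^{-2}\|E^{(1)}\|^2+d^{-2}\|E^{(2)}\|^2\big). \tag{15}$$

By Step 1, $\|E\|_F^2\le Cd^2/q+d^{4+o(1)}\omega=o(d^3)$.

Next consider the entries with $(j,i)=(j',i')$. In $E^{(1)}$ they form a copy of $q^{-1}1_{\mathcal I}(U)-\mathbf 1\mathbf 1^\top$. By Lemma 12, its norm is at most $C\sqrt{d/q}\log^2d=o(d)$. In $E^{(2)}$ they form a diagonal matrix of norm at most $1/q=o(d)$.

For the remaining entries, a row or column sum of either matrix runs over close pairs drawn from two lines of $U$. By (14), every such sum is at most $Cd^{1-\eta}\log d$. Schur's test bounds both operator norms by the same quantity.

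So (15) tends to zero. Exchanging rows and columns proves the bound for $v'$. ∎

*Proof of Theorem 6.* Let $\hat\beta=X^\top(XX^\top+\nu I)^{-1}y$. Since $\|\Sigma-\nu I\|=o_P(1)$, this differs from the posterior mean of $\beta$ by $o_P(1)$. By the Marchenko–Pastur law, $\|\hat\beta\|^2$ and $\langle\hat\beta,\beta\rangle$ both tend to $t_B$ in probability.

*Parts (a) and (b).* Take $\beta^\circ=\hat\beta$ in (a), and $\beta^\circ=\beta$ in (b). For a small constant $\kappa>0$, set
$$w^\circ=\bar\alpha(\Theta\Theta^\top+\kappa I)^{-1}\Theta\beta^\circ .$$
Then $\Theta^\top w^\circ=\bar\alpha\Pi_\kappa\beta^\circ$, where $\Pi_\kappa=\Theta^\top\Theta(\Theta^\top\Theta+\kappa I)^{-1}$.

The matrix $\Pi_\kappa$ is orthogonally invariant and independent of $(\beta,\hat\beta)$. The normalized traces of $\Pi_\kappa$ and $\Pi_\kappa^2$ have limits that tend to $\psi$ as $\kappa\to0$. For small $\kappa$, the limit of $\|\Theta^\top w^\circ-\bar\alpha\beta\|^2$ is therefore within $\varepsilon/2$ of $\bar\alpha^2(1-\psi t_B)$ in (a), and of $\bar\alpha^2(1-\psi)$ in (b).

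Both $\|w^\circ\|$ and $\|y\|$ converge to positive constants. Choose $m_0$ so large that $a^\circ=w^\circ/m_0$ satisfies $\|a^\circ\|\le\|y\|/2$ w.h.p. Then choose $\varsigma\in[1/2,1]$ with $\varsigma(1-\varsigma)\|y\|^2=\|a^\circ\|^2$.

Let $Z_0=m_0X\Theta^\top$, and let $\Pi_y,\Pi_a$ be the projections on $y$ and $a^\circ$. Define
$$Z^\circ=(1-\varsigma)\frac{ya^{\circ\top}}{\|a^\circ\|^2}+(I-\Pi_y)Z_0(I-\Pi_a).$$
Then $Z^\circ a^\circ=(1-\varsigma)y$ and $Z^{\circ\top}(\varsigma y)=a^\circ$. Equivalently, $H_{Z^\circ}(\varsigma y,a^\circ)=(y,0)$.

The difference $Z^\circ-Z_0$ is a linear combination, with $O_P(1)$ coefficients, of
$$ya^{\circ\top},\qquad y(Z_0^\top y)^\top,\qquad (Z_0a^\circ)a^{\circ\top}.$$
Given $(X,\Theta)$, all these vectors are linear in $(\beta,\xi)$, through matrices whose norms are bounded on $\Omega$. So Lemma 13 applies to each product, with $v'=y$ and $w'=a^\circ$.

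Let $h$ be the same linear combination of the three resulting functions, and set $\sigma=m_0u+h$. In case (a), this AF is learnt. Its feature matrix $Z$ satisfies
$$H_Z(\varsigma y,a^\circ)=(y,0)+o_P(1).$$
By (1), ridge regression returns $a=a^\circ+o_P(1)$. Since $m(\sigma)=m_0+o_P(1)$, we get $b=\Theta^\top w^\circ+o_P(1)$. Lemma 13 gives the stated bounds on $h$ and places us in the equality case of Lemma 8. This proves (a) and (b).

*Part (c).* Let $\Pi$ project on the row space of $\Theta$. For every AF, $b=\Pi b$. Hence
$$J\ge\bar\alpha^2\|(I-\Pi)\beta\|^2=\bar\alpha^2(1-\psi)+o_P(1).$$
For a learnt AF, $b$ is a function of $(X,\Theta,y)$ with $\|b\|=O_P(1)$. The posterior covariance of $\beta$ is at most $I/d$, so $\langle b,\beta-\hat\beta\rangle=o_P(1)$. Therefore
$$J=\|b\|^2-2\bar\alpha\langle b,\Pi\hat\beta\rangle+\bar\alpha^2+o_P(1)\ge\bar\alpha^2\big(1-\|\Pi\hat\beta\|^2\big)-o_P(1).$$
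Since $\|\Pi\hat\beta\|^2\to\psi t_B$ in probability, Lemma 8 gives both lower bounds. ∎
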